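\documentclass[a4paper]{llncs}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts}
\usepackage{cite}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\alph*)}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\SUP}{\textsf{SUP}}
\newcommand{\BUP}{\textsf{BUP}}
\newcommand{\cons}{\mathcal{C}}

\title{Simpler approximation schemes for scheduling with cardinality
dependent unavailability periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study identical machines that must pause for $U$ time units after every
$k$ jobs. Jaykrishnan and Levin obtained an EPTAS for minimizing the makespan
in this model, and an AFPTAS for minimizing the number of machines that meet
a common deadline. We give short proofs of both results, based on one
assignment lemma that is proved by sliding a window along the sorted list of
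jobs. The only external result that we use is integer programming in fixed
dimension, and only the EPTAS needs it. The AFPTAS uses no linear program and
no grouping of sizes. It is a single polynomial time algorithm whose cost is
at most $\opt+O(\opt^{2/3}\log(2\opt))$.
\end{abstract}

\section{Introduction}
A machine that needs maintenance after a fixed number of jobs has a load that
depends both on the total size of its jobs and on their number. Consequently,
an approximation scheme cannot simply add the small jobs greedily at the end,
since a tiny job may trigger a long pause. Much of the work in the schemes of
Jaykrishnan and Levin~\cite{JL} is spent on these jobs. Here we handle small
and large jobs together, using one linear inequality per job. Satisfying these
inequalities exactly gives the scheme for the makespan, and satisfying them
approximately gives the scheme for the number of machines. We first fix the
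notation, state the problems, and discuss earlier work.

\subsubsection{Notation.}
All input numbers are rational. We write $[n]=\{1,\ldots,n\}$, and we assume
that $1/\eps$ is a positive integer. If a number or a vector $x_i$ is attached
to each job $i$, then $x(S)=\sum_{i\in S}x_i$ for a job set $S$.

\subsubsection{Problem definitions.}
Both problems have as input a set $J=[n]$ of jobs with sizes $p_j\geq0$, a
positive integer $k$, and a duration $U\geq0$. A machine that processes $r$
jobs is unavailable for a total time of $h(r)$, where $h(0)=0$ and
$h(r)=U\lfloor(r-1)/k\rfloor$ for $r\geq1$. The \emph{load} of $S\subseteq J$ is
\[
 L(S)=p(S)+h(|S|).
\]
In \textsc{Scheduling with Unavailability Periods} (\SUP) we are also given a
number $m$ of machines. We seek a partition of $J$ into $m$ possibly empty
sets that minimizes the largest load, called the \emph{makespan}.

In \textsc{Bin packing with Unavailability Periods} (\BUP) the jobs are called
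\emph{items}, their sizes lie in $[0,1]$, and $U\in(0,1]$. A set is
\emph{feasible} if its load is at most $1$. We seek a partition of $J$ into as
few feasible sets (\emph{bins}) as possible. In either problem, $\opt$ is the
optimal cost.

\subsubsection{Definitions of approximation schemes.}
An \emph{efficient polynomial time approximation scheme} (EPTAS) returns, for
every $\eps$, a solution of cost at most $(1+\eps)\opt$. Its running time is a
computable function of $1/\eps$ times a fixed polynomial in the input length.
An \emph{asymptotic fully polynomial time approximation scheme} (AFPTAS)
returns a solution of cost at most $(1+\eps)\opt+f(1/\eps)$, for some function
$f$, in time polynomial in the input length and in $1/\eps$.

\subsubsection{Related results.}
For $k\geq n$ our problems are makespan minimization on identical machines,
which has an EPTAS~\cite{HS,AAWY}, and bin packing, which has an
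AFPTAS~\cite{FL,KK}. Karmarkar and Karp~\cite{KK} even achieve an additive
error of $O(\log^2\opt)$ for bin packing, which is better than our bound in
that special case. For large $U$ we obtain the cardinality constrained
problems. There, Chen, Jansen, Luo and Zhang~\cite{CJLZ} gave an EPTAS for
scheduling, and Epstein and Levin~\cite{EL} gave an AFPTAS for packing.

Problem \SUP\ originates in~\cite{LCL}. The two theorems that we reprove are
due to Jaykrishnan and Levin~\cite{JL}, whose arXiv version we describe. Both
of their schemes pass through an auxiliary problem with early and late jobs.
Their EPTAS solves a mixed-integer program with assignment variables for the
small jobs, and invokes both the EPTAS and the rounding lemma of~\cite{CJLZ}.
Their AFPTAS has two cases, each with its own linear grouping, configuration
linear program, and separation oracle for the ellipsoid method. The second
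case also rounds an additional linear program. None of these steps is needed
below.

Our ingredients have the following origins. The weight $p_j+U/k$ is the
modified size of~\cite{JL}. Describing the room for small jobs by a size and a
cardinality follows~\cite{EL}, and counting configurations by an integer
program of fixed dimension follows~\cite{AAWY}. For large jobs our
inequalities are the usual prefix conditions for placing items in slots (see
e.g.~\cite{EPR}). For small jobs they are conditions of Gale--Ryser
type~\cite{Gale,Ryser}. The window argument in Lemma~\ref{lem:assign} is a
discrete relative of a construction of Beiglb\"ock and
Juillet~\cite[Lemma~2.8]{BJ} for measures in convex order. Sliding windows are
also used in scheduling with a sharable resource~\cite{KMRS}. The greedy rule
of Section~\ref{sec:select} is known as herding~\cite{Welling}. It is a form
of the Frank--Wolfe method~\cite{BLO}, and its analysis is the classical
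perceptron argument. Each of its steps uses the standard dynamic program for
knapsack with a cardinality constraint (see~\cite{CKPP}). The harmonic sum in
Lemma~\ref{lem:rest} resembles the one in the geometric grouping of~\cite{KK}.
Our contribution is to combine these ideas so that one assignment lemma yields
both schemes.

\subsubsection{Paper outline.}
Section~\ref{sec:sup} contains the assignment lemma and the EPTAS for \SUP\
(Theorem~\ref{thm:sup}). Section~\ref{sec:bup} uses the same lemma to obtain
the AFPTAS for \BUP\ (Theorem~\ref{thm:bup}). We do not try to optimize
constants or running times.

\section{An EPTAS for \SUP}\label{sec:sup}
\paragraph*{Overview.}
We guess the makespan and describe each machine by one of a constant number of
configurations. An integer program decides how often each configuration is
used, and it has no other variables. We then fill the machines one at a time.
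The constraints of the program guarantee that no job is left over.

\subsection{Preprocessing}

\subsubsection{Guessing the makespan.}
We may assume that $m\leq n$. Let $B=\max\{\max_jp_j,\ h(\lceil n/m\rceil)\}$.
Every schedule has a machine with at least $\lceil n/m\rceil$ jobs, so
$\opt\geq B$. A schedule with at most $\lceil n/m\rceil$ jobs on each machine
has makespan at most $(n+1)B$, and we return such a schedule if $B=0$.
Otherwise we try the values $T=(1+i\eps)B$ for $i=0,1,\ldots,n/\eps$, and
return the best schedule found. One of these values satisfies
$\opt\leq T\leq(1+\eps)\opt$. When trying a value $T$, we divide $U$ and all
sizes by it, so that the guess becomes $1$.

\subsubsection{Job classification.}
After this scaling, job $j$ is \emph{small} if $p_j\leq\eps$, and it is
\emph{large} otherwise. The definitions of configurations and of $\phi_j$
below, and Lemmas~\ref{lem:fit} and~\ref{lem:assign}, do not use this
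threshold. They apply to \emph{every} partition of $J$ into two classes named
small and large, and Section~\ref{sec:bup} uses them with another partition.

\subsection{The integer program}

\subsubsection{Configurations.}
A \emph{configuration} is a triple $c=(A,b,r)$. Here $A$ is a multiset of
non-negative rationals called \emph{places}, $b\geq0$ is a rational, and
$r\geq0$ is an integer. Its load is
\[
 L(c)=\sum_{a\in A}a+b+h(|A|+r).
\]
A job set \emph{fits} $c$ if its large jobs can be matched to distinct places,
each at least as large as its job, and its small jobs number at most $r$ and
have total size at most $b$.

For each job $j$, we measure jobs and configurations in copies of $j$. For a
job $i$, let
\[
 \phi_j(i)=
 \begin{cases}
  1 & \text{if $i$ and $j$ are in the same class and $p_i\geq p_j$,}\\
  p_i/p_j & \text{if $i$ and $j$ are both small and $p_i<p_j$,}\\
  0 & \text{otherwise,}
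 \end{cases}
\]
and let $\phi_j(S)=\sum_{i\in S}\phi_j(i)$. For a configuration $c=(A,b,r)$, let
\[
 \phi_j(c)=
 \begin{cases}
  \text{the number of places $a\in A$ with $a\geq p_j$} & \text{if $j$ is large,}\\
  \min\{r,\ b/p_j\} & \text{if $j$ is small,}
 \end{cases}
\]
where the minimum is $r$ if $p_j=0$. Thus $\phi_j(c)$ is the number of copies
of $j$ for which $c$ has room, counted fractionally if $j$ is small.

\begin{lemma}\label{lem:fit}
If $S$ fits $c$, then $L(S)\leq L(c)$, and $\phi_j(S)\leq\phi_j(c)$ for all
$j\in J$.
\end{lemma}
\begin{proof}
The first claim holds because $h$ is non-decreasing. If $j$ is large, the jobs
counted by $\phi_j(S)$ occupy distinct places of size at least $p_j$. If $j$
is small, only small jobs $i$ contribute to $\phi_j(S)$, and they satisfy
$\phi_j(i)\leq1$ and $p_j\phi_j(i)\leq p_i$. Hence $\phi_j(S)\leq r$ and
$p_j\phi_j(S)\leq b$.
\qed\end{proof}

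\subsubsection{Variables and constraints.}
Consider every pair $(A,b)$ in which $A$ consists of at most $1/\eps$ places
from $\{\eps^2,2\eps^2,\ldots,1\}$, and $b\in\{0,\eps,2\eps,\ldots,1\}$.
Complete it to a configuration using the largest $r\in\{0,\ldots,n\}$ for
which the load is at most $1+2\eps$, and discard it if there is no such $r$.
Let $\cons$ be the resulting set of configurations, so that
$|\cons|\leq(1/\eps^2+1)^{1/\eps}(1/\eps+1)$. The program is
\begin{equation}\label{IP}\tag{IP}
 \sum_{c\in\cons}x_c=m,\qquad
 \sum_{c\in\cons}\phi_j(c)\,x_c\geq\phi_j(J)\quad\forall j\in J,\qquad
 x\in\mathbb{Z}_{\geq0}^{\cons}.
\end{equation}

\begin{lemma}\label{lem:ip}
If some schedule has makespan at most $1$, then \eqref{IP} is feasible.
\end{lemma}
\begin{proof}
Let $S$ be the job set of a machine in this schedule. It has at most $1/\eps$
large jobs. Round their sizes up to multiples of $\eps^2$ to obtain $A$, and
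round the total size of its small jobs up to a multiple of $\eps$ to obtain
$b$. If $S$ has $r'$ small jobs, then $(A,b,r')$ has load at most
$L(S)+2\eps\leq1+2\eps$. Hence $\cons$ contains a configuration $(A,b,r)$ with
$r\geq r'$, and $S$ fits it. Let $x_c$ be the number of machines that give
rise to $c$. Summing the inequalities $\phi_j(S)\leq\phi_j(c)$ of
Lemma~\ref{lem:fit} over the machines shows that $x$ is feasible.
\qed\end{proof}

\subsection{Converting configurations into the output of the scheme}
The next lemma is an approximate converse of Lemma~\ref{lem:fit}. Its second
part bounds the set of unassigned jobs in terms of the amounts by which the
inequalities of \eqref{IP} fail.

\begin{lemma}[Assignment lemma]\label{lem:assign}
Given configurations $c_t=(A_t,b_t,r_t)$ for $t\in[m]$, we can find in
polynomial time a partition of $J$ into sets $W_1,\ldots,W_m,R$ such that
\begin{enumerate}
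\item for every $t$, we have $|W_t|\leq|A_t|+r_t$, and $W_t$ fits $c_t$ after
the removal of at most one small job;
\item for every $j\in R$, we have
$\phi_j(R)\leq\phi_j(J)-\sum_{t=1}^m\phi_j(c_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t=1,\ldots,m$ in turn, we choose $W_t$ among the unassigned jobs so that
a) holds and
\begin{equation}\label{eq:step}
 \phi_j(W_t)\geq\phi_j(c_t)\qquad
 \text{for every job $j$ that remains unassigned.}
\end{equation}
Let $R$ be the set of jobs left at the end. Then b) follows from
\eqref{eq:step}, because $\phi_j(R)=\phi_j(J)-\sum_t\phi_j(W_t)$. Fix $t$, and
write $c_t=(A,b,r)$.

\paragraph*{Assigning large jobs.}
Go over the places $a\in A$ in any order, and give each one a largest
unassigned large job of size at most $a$, if there is one. If a large job $j$
remains unassigned, then every place $a\geq p_j$ has received a job of size at
least $p_j$. This is \eqref{eq:step} for $j$.

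\paragraph*{Assigning small jobs.}
Let $i_1,\ldots,i_g$ be the unassigned small jobs in non-increasing order of
size. For $s\geq1$, define the window
\[
 X_s=\{i_\ell:\ s\leq\ell<s+r,\ \ell\leq g\}.
\]
It has at most $r$ jobs, and it is empty for $s>g$. Let $s$ be the largest
index with $p(X_s)>b$, or let $s=1$ if there is no such index. We add $X_s$ to
$W_t$. If $p(X_s)>b$, then $X_s\setminus\{i_s\}\subseteq X_{s+1}$ has total
size at most $b$ by the choice of $s$. This proves a).

Let $j=i_\ell$ be a job of the list outside $X_s$. If $\ell\geq s+r$, then
$X_s$ consists of exactly $r$ jobs of size at least $p_j$, so $\phi_j(X_s)=r$.
If $\ell<s$, then $s>1$, so $p(X_s)>b$. In this case all jobs of $X_s$ have
size at most $p_j$, and therefore $p_j>0$ and
$\phi_j(X_s)=p(X_s)/p_j>b/p_j$. In both cases \eqref{eq:step} holds for $j$.
\qed\end{proof}

We solve \eqref{IP} using the theorem of Lenstra and
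Kannan~\cite{Lenstra,Kannan}: given a rational system of linear inequalities
in $N$ variables, one can find an integer solution, or decide that none
exists, in time $N^{O(N)}$ times a fixed polynomial in the encoding length of
the system.

\begin{theorem}\label{thm:sup}
There is an EPTAS for \SUP.
\end{theorem}
\begin{proof}
For each guess we solve \eqref{IP}. If it has a solution $x$, we apply
Lemma~\ref{lem:assign} to the list containing $x_c$ copies of each
$c\in\cons$. By b) and the constraints of \eqref{IP}, a job $j\in R$ would
satisfy $1=\phi_j(j)\leq\phi_j(R)\leq0$. Thus $R$ is empty, and
$W_1,\ldots,W_m$ is a schedule. By a) and the monotonicity of $h$, we have
$L(W_t)\leq L(c_t)+\eps\leq1+3\eps$ for all $t$.

By Lemma~\ref{lem:ip}, the program is feasible for the guess with
$\opt\leq T\leq(1+\eps)\opt$. In the original units, the output therefore has
makespan at most $(1+3\eps)(1+\eps)\opt\leq(1+7\eps)\opt$. There are
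$n/\eps+1$ guesses, and the number of variables of \eqref{IP} is bounded by a
computable function of $1/\eps$. Hence the running time has the required form,
and it remains to replace $\eps$ by $\eps/7$.
\qed\end{proof}

The formula for $h$ played no role in this section. The theorem holds for
every non-negative, non-decreasing function $h$ whose values can be computed
in polynomial time.

\section{An AFPTAS for \BUP}\label{sec:bup}
\paragraph*{Overview.}
We guess $m=\opt$ and greedily select $m$ feasible sets. These sets may
overlap and may miss items. All that we ask is that their configurations
nearly satisfy the inequalities of \eqref{IP}, in a mean square sense.
Lemma~\ref{lem:assign} turns the configurations into disjoint bins, and the
items that it leaves out fit into a few additional bins.

\subsection{Preprocessing}

\subsubsection{Weights.}
The \emph{weight} of item $j$ is $w_j=p_j+U/k$. Since
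$h(r)\leq rU/k\leq h(r)+U$ for all $r\geq0$, and $U\leq1$, every item set $S$
satisfies
\begin{equation}\label{eq:weight}
 L(S)\leq w(S)\leq L(S)+1.
\end{equation}
In particular, a feasible set has weight at most $2$, and $w(J)\leq2\opt$.

\begin{lemma}\label{lem:nextfit}
Every item set $S$ can be packed into at most $2w(S)+1$ bins in polynomial
time.
\end{lemma}
\begin{proof}
A single item is always feasible. Apply Next Fit, that is, open a new bin
whenever the next item would make the current bin infeasible. By
\eqref{eq:weight}, any two consecutive bins have total weight greater than $1$.
\qed\end{proof}

\subsubsection{Guessing the number of bins and classifying the items.}
We run the algorithm below for every $m\in[n]$ with $w(J)\leq2m$, and return
the best packing found. One of these values is $\opt$. For a given $m$, item
$j$ is \emph{small} if $w_j\leq1/m$, and it is \emph{large} otherwise. There
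are at most $2m^2$ large items.

\subsection{Selecting the configurations}\label{sec:select}
To each item $i$ we attach the vector $v_i\in\mathbb{Q}^J$ whose $j$-th
coordinate is $w_j\phi_j(i)$. This coordinate lies in $[0,w_i]$. Indeed, if
$p_i\geq p_j$ it is at most $w_j\leq w_i$, and otherwise it is at most
$(p_j+U/k)\,p_i/p_j\leq p_i+U/k$. Let $\mu=v(J)/m$. It follows that
\begin{equation}\label{eq:box}
 \mu\in[0,2]^J,\qquad\text{and}\qquad
 v(S)\in[0,2]^J\ \text{ for every feasible set $S$.}
\end{equation}
We use the inner product $\langle x,y\rangle=\sum_{j\in J}w_jx_jy_j$ and its
norm $\|\cdot\|$.

\begin{lemma}\label{lem:greedy}
For every guess $m$, we can find in polynomial time feasible sets
$S_1,\ldots,S_m$, not necessarily disjoint, with the following property. If
$m=\opt$, then $D=v(J)-\sum_{t=1}^mv(S_t)$ satisfies $\|D\|^2\leq10m^2$.
\end{lemma}
\begin{proof}
Start with $d_0=0$. In step $t=1,\ldots,m$, give each item $i$ the price
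$\pi_i=\langle d_{t-1},v_i\rangle$. Choose a feasible set $S_t\subseteq J$,
possibly empty, that maximizes the rounded price
$\sum_{i\in S_t}\lfloor n\pi_i\rfloor$, and let
\[
 d_t=d_{t-1}+\mu-v(S_t).
\]
Then $d_m=D$.

\paragraph*{Bounding the norm.}
Let $m=\opt$. The $m$ bins of an optimal packing have average price
$\pi(J)/m=\langle d_{t-1},\mu\rangle$. Rounding the prices down to multiples
of $1/n$ lowers the price of any set by at most $1$. Therefore
$\langle d_{t-1},v(S_t)\rangle=\pi(S_t)\geq\langle d_{t-1},\mu\rangle-1$.
Together with \eqref{eq:box}, this gives
\begin{align*}
 \|d_t\|^2-\|d_{t-1}\|^2
 &=2\langle d_{t-1},\mu-v(S_t)\rangle+\|\mu-v(S_t)\|^2\\
 &\leq2+4w(J)\leq10m.
\end{align*}
Summing over $t$ proves the bound.

\paragraph*{Bounding the running time.}
For every guess $m$, \eqref{eq:box} shows that the coordinates of $d_{t-1}$
lie in $[-2m,2m]$ and those of $v_i$ lie in $[0,2]$. Hence
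$|\pi_i|\leq4m\,w(J)\leq8n^2$, and the rounded price of any set is an integer
$z$ with $|z|\leq8n^4$. For each $\ell=0,\ldots,n$, each cardinality
$r\leq\ell$ and each such $z$, we store a subset of $[\ell]$ of minimum total
size among those with $r$ items and rounded price $z$, if there is one. Each
entry is obtained from two entries for $\ell-1$, by taking or omitting item
$\ell$. For a fixed cardinality, the load increases with the total size. We
may thus take as $S_t$ a feasible entry with $\ell=n$ and maximum $z$. All
numbers have polynomial encoding length, since
$d_t=t\mu-\sum_{s\leq t}v(S_s)$.
\qed\end{proof}

\subsection{Output of the scheme}
Let $c_t=(A_t,b_t,r_t)$, where $A_t$ lists the sizes of the large items of
$S_t$, and $b_t$ and $r_t$ are the total size and the number of its small
items. Then $S_t$ fits $c_t$, and $L(c_t)=L(S_t)\leq1$. Apply
Lemma~\ref{lem:assign} to $c_1,\ldots,c_m$ to obtain $W_1,\ldots,W_m,R$. From
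each $W_t$ remove at most one small item so that the rest fits $c_t$. By
Lemma~\ref{lem:fit}, this gives $m$ disjoint feasible sets, which we use as
bins. Pack the removed items together with $R$ into additional bins using
Lemma~\ref{lem:nextfit}. For every guess, the result is a feasible packing of
$J$.

\begin{lemma}\label{lem:rest}
If $m=\opt$, then $w(R)\leq(14+2\ln m)\,m^{2/3}$.
\end{lemma}
\begin{proof}
Let $\Delta=m^{2/3}$ and $R_0=\{j\in R: D_j>\Delta\}$. By
Lemma~\ref{lem:greedy}, $w(R_0)\leq\|D\|^2/\Delta^2\leq10\Delta$. For every
$j\in R\setminus R_0$, Lemma~\ref{lem:assign}\,b) and Lemma~\ref{lem:fit} give
\begin{equation}\label{eq:rest}
 w_j\phi_j(R)\leq w_j\Bigl(\phi_j(J)-\sum_{t=1}^m\phi_j(S_t)\Bigr)
 =D_j\leq\Delta.
\end{equation}
Let $R_1$ and $R_2$ be the sets of small and of large items in
$R\setminus R_0$, respectively.

Suppose that $R_1$ is non-empty. For a largest item $j$ of $R_1$ we have
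$p(R_1)=p_j\phi_j(R_1)$, so \eqref{eq:rest} yields $p(R_1)\leq\Delta$. For a
smallest item $j$ of $R_1$ we have $|R_1|=\phi_j(R_1)$, so \eqref{eq:rest}
yields $|R_1|\,U/k\leq\Delta$. Adding the two bounds gives $w(R_1)\leq2\Delta$.

Sort $R_2$ in non-increasing order of size. Its $\ell$-th item $j$ has
$\phi_j(R)\geq\ell$, so $w_j\leq\Delta/\ell$ by \eqref{eq:rest}. Hence
$w(R_2)\leq\sum_{\ell=1}^{2m^2}\Delta/\ell\leq(2+2\ln m)\Delta$. The claim
follows by adding the bounds for $R_0$, $R_1$ and $R_2$.
\qed\end{proof}

\begin{theorem}\label{thm:bup}
There is a polynomial time algorithm that packs every instance of \BUP\ into
at most
\[
 \opt+(28+4\ln\opt)\,\opt^{2/3}+3
\]
bins. For every $\eps$, this is at most $(1+\eps)\opt+O(1/\eps^3)$. In
particular, there is an AFPTAS for \BUP.
\end{theorem}
\begin{proof}
There are at most $n$ guesses, and each takes polynomial time by
Lemmas~\ref{lem:assign}, \ref{lem:nextfit} and~\ref{lem:greedy}. Consider the
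guess $m=\opt$. At most $m$ small items are removed from the sets $W_t$, so
their total weight is at most $1$. The number of bins is thus at most
$m+2(w(R)+1)+1$, and Lemma~\ref{lem:rest} gives the first bound.

Since $\ln m\leq12m^{1/12}$, this bound is at most $m+79m^{3/4}$. The term
$79m^{3/4}$ is at most $\eps m$ if $m\geq(79/\eps)^4$, and it is at most
$79^4/\eps^3$ otherwise.
\qed\end{proof}

\end{document}
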